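# Decision table sizes in smooth chain networks: the price of pruning lonely arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning the lonely arcs of a decision network leaves its optimal expected value unchanged. This paper asks what it does to the smallest decision tables that nearly attain that value. We answer the question for chain networks. These are smooth networks of $n$ stages with values in $[0,1]$. Each stage has a binary observation, a hidden node with a bounded number of values, a main decision, and a binary side decision that affects only its own value node. Allow a loss of a small constant $\varepsilon$ per stage. After pruning, tables with $2^{\lfloor n/2\rfloor}$ cells can be unavoidable. Before pruning, tables with $(\log n)^{O(1)}$ cells always suffice. When five or more hidden values are allowed, we determine the worst-case number of dimensions up to a constant factor, for large $n$ and all small $\varepsilon\ge 1/n$. The upper bound rests on a method for tracking, to fixed accuracy, a product of $n$ adaptively chosen stochastic matrices of fixed size in $O(\log\log n)$ bits.

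## 1 Introduction

Zhang, Qi and Poole [18] proposed to reduce the sizes of decision tables by pruning lonely arcs before a network is evaluated. The operation is safe, since some optimal policy ignores all those arcs. Later work extended the test for removable arcs (Lauritzen and Nilsson [11]) and proved it complete for arcs from random nodes in soluble diagrams (van Merwijk *et al* [14]).

That an arc is not needed for optimality does not mean that it is useless for keeping tables small. An earlier decision may tell a later one nothing new, and yet be able to summarize many observations for it. How much can be lost by pruning? How small can the tables be if the lonely arcs are kept?

We study these questions in chain networks (Section 2), where the answer is sharp. Suppose the hidden nodes have at most $q\ge5$ values, with $q$ fixed, and a small loss $\varepsilon\ge1/n$ per stage is allowed. After pruning, the worst case requires at least $\lfloor n/2\rfloor$ dimensions. Before pruning it requires

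$$\Theta\!\left(\frac1\varepsilon\Big(1+\frac{\log\log n}{\log(1/\varepsilon)}\Big)\right).$$

Actions have been used as memory before (Peshkin *et al* [16]). The main difficulty here is to find out how little memory is enough. Rounding beliefs to a grid (Lovejoy [12]) incurs an error at every stage, and the usual analysis then calls for polynomially many grid points. Policies that use a short window of the past are known to be nearly optimal under filter stability or observability (Kara and Yüksel [10], Golowich *et al* [9]). Chain networks need have neither property. Chatterjee *et al* [6] prove that finite memory suffices for the long-run average of any fixed stationary problem. Their memory depends on the problem, whereas our probabilities may change at every stage. Mauá *et al* [13] approximate the best policy once the parents of the decisions have been chosen. Our concern is which parents to choose.

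We show that, for fixed $q$ and $\varepsilon$, the distribution of the hidden node can be tracked with polylogarithmically many states, even though the decisions react to the tracking errors (Section 3). The state can then be passed along lonely arcs at little cost (Section 4). Matching lower bounds hold for arbitrary tables (Section 5).

## 2 Chain networks and their lonely arcs

We use the terminology of [18]. The set of parents of $x$ is $\pi_x$. The *downstream set* of a decision $d$ consists of the nodes that $\pi_d$ does not separate from $d$ in the moral graph. An arc $b\to d$ is *lonely* if $b$ has no moral neighbour in that set other than $d$. *Pruning* removes lonely arcs repeatedly. Logarithms are to base 2, except for $\ln$.

A *chain network* has stages $t=1,\dots,n$. Stage $t$ contains

1. a binary random node $o_t$, the *observation*, with parents $o_{t-1},d_{t-1}$;
2. a binary decision $c_t$, the *side decision*;
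3. a decision $d_t$ with any finite frame, the *main decision*;
4. a random node $s_t$ with at most $q$ values, the *hidden node*, with parents $s_{t-1},o_t,d_t$;
5. value nodes $u_t$ and $v_t$, with parents $s_t,o_t,d_t$ and $o_t,c_t$ respectively, and values in $[0,1]$.

Parents with index 0 are omitted. The decisions are made in the order $c_1,d_1,c_2,d_2,\dots$. Each has as parents all observations up to its stage and all earlier decisions. Conditional probabilities and value functions are arbitrary and may depend on $t$.

**Proposition 1** *A chain network is smooth and stepwise-decomposable. Pruning leaves $\pi_{c_t}=\{o_t\}$ and $\pi_{d_t}=\{o_1,\dots,o_t,d_1,\dots,d_{t-1}\}$.*

**Proof:** The network is regular and no-forgetting, hence stepwise-decomposable. No arc enters the parent set of a decision from outside that set, so it is smooth.

Prune from the last decision to the first. When $d_t$ is reached, the moral neighbours of $c_i$, $i\le t$, lie in $\pi_{d_t}\cup\{d_t,v_i\}$, and $v_i$ is not downstream. So $c_i\to d_t$ is lonely. The other parents $o_i,d_i$ are adjacent to $s_i$, which is downstream. When $c_t$ is reached, its only remaining child is $v_t$, so all its incoming arcs except $o_t\to c_t$ are lonely. □

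A policy is *$\varepsilon$-optimal* if its expected value is within $\varepsilon n$ of the optimum. It has *dimension* at most $k$ if each of its tables depends on at most $k$ parents, which we say the table *reads*. Let $k(n,\varepsilon)$ be the least $k$ such that every chain network has an $\varepsilon$-optimal policy of dimension at most $k$. Let $k^*(n,\varepsilon)$ be the same quantity for pruned chain networks. Throughout, $q$ is fixed and implied constants may depend on it.

**Proposition 2** *If $q\ge3$, $n\ge4$ and $\varepsilon\le1/4$, then $k^*(n,\varepsilon)\ge\lfloor n/2\rfloor$.*

**Proof:** Define the *parity network* as follows. Let $m=\lfloor n/2\rfloor$. The observations are independent fair bits, all decisions are binary, and $v_t=1-c_t$. The hidden node records the parity of the observations, but is sent to an absorbing losing value if $d_t=1$ for some $t<m$. Otherwise the run is won exactly when $d_m=o_1\oplus\dots\oplus o_m$. The hidden node then keeps the outcome. We set $u_t=1$ if $t\ge m$ and the run is won, and $u_t=0$ otherwise.

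The optimal policy always wins. In a winning run $d_1=\dots=d_{m-1}=0$. So in the pruned network, a table for $d_m$ that omits one of $o_1,\dots,o_m$ wins with probability at most $1/2$. This loses more than $n/4$. □

The damage can occur even when no loss is allowed. If $v_t$ is changed to zero, then $c_t=c_{t-1}\oplus o_t$ and $d_m=c_m$ give an optimal policy with tables of at most four cells. The pruned network still needs $2^m$.

The following theorem is our main result.

**Theorem 1**

1. *For every $q$, $n\ge4$ and $0<\varepsilon\le1/2$,*
$$k(n,\varepsilon)=O\!\left(\frac1\varepsilon\Big(1+\frac{\log\log n}{\log(1/\varepsilon)}\Big)\right).\tag{1}$$
*The bound is attained by tables that read only binary nodes.*
2. *There is an $\varepsilon_0>0$ such that (1) is tight up to a constant factor whenever $q\ge5$, $n$ is large and $1/n\le\varepsilon\le\varepsilon_0$.*
3. *If $q\ge9$, $n$ is large and $\varepsilon\le1/20$, then $\Omega(\log\log n)$ dimensions are needed even in chain networks whose decisions are all binary.*

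Thus for small fixed $\varepsilon$ and $q\ge5$, pruning raises the worst-case table size from $(\log n)^{\Theta(1)}$ to $2^{\Omega(n)}$.

## 3 Tracking with little memory

Vectors are rows, $\mathbf 1$ is a column of ones, and inequalities between vectors or matrices are entrywise. Let $N\ge3$ and $0<\eta\le1/2$.

Consider a sequence of at most $N$ inputs $(T_t,h_t)$. Here $T_t$ is a nonnegative $q\times q$ matrix with row sums at most 1, and $h_t\in[0,N]^q$. The inputs define

$$x_0=0,\qquad x_t=x_{t-1}T_t+h_t.$$

A *$(q,N,\eta)$-tracker* is a machine with finitely many states. Its next state depends on its present state, the input and fresh coin tosses. Its state after step $t$ determines a nonnegative output $\hat x_t$. We require that, with probability at least $1-1/N$,

$$|\hat x_t-x_t|\le\eta x_t+1/N\quad\text{for all }t.\tag{2}$$

This must hold even if each input is chosen with knowledge of all earlier coin tosses. Put $\lambda=(\ln N)/\eta$, and note that $\lambda>2$.

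**Theorem 2** *There is a $(q,N,\eta)$-tracker with at most $\lambda^{C_q}$ states, where $C_q$ depends only on $q$.*

The proof is by induction on $q$ and occupies the rest of this section.

### 3.1 One dimension

The base case is a version of Morris's approximate counter [15] that allows decay. Ajtai *et al* [1] showed that the ordinary counter withstands adaptive inputs.

**Lemma 1** *Theorem 2 holds for $q=1$.*

**Proof:** Write $T_t=a_t$. Let $\mu=1/(4N^2)$, and define $\tilde x_0=\mu$ and $\tilde x_t=a_t\tilde x_{t-1}+h_t+\mu$. Then $\mu\le\tilde x_t\le2N^2$ and $0\le\tilde x_t-x_t\le(N+1)\mu$. It suffices to approximate $\tilde x_t$ with relative error $\eta$.

Let $\omega=7\lambda$ and $\gamma=1/(20\omega^2)$. The states are the numbers $\mu(1+\gamma)^j$, $j\ge0$, up to the first one above $4N^2$. There are $O(\lambda^3)$ of them. Start at $y_0=\mu$. At step $t$, round $z=a_ty_{t-1}+h_t+\mu$ at random to an adjacent state $y_t$, so that the mean is $z$. If $z$ is out of range, use the largest state. The output is $y_t$.

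Let $e_t=y_t/\tilde x_t-1$, and suppose $|e_{t-1}|\le\eta$. Condition on the past and on the input at step $t$. Put

$$w=(h_t+\mu)/\tilde x_t,\qquad \rho=1-a_t(1-w)\ge\max(1-a_t,w).$$

Then $z\le2\tilde x_t$, and $e_t=(1-w)e_{t-1}+\xi$ with $E\xi=0$ and $|\xi|\le2\gamma$.

We claim that $E\xi^2\le10\gamma\rho$. This is clear if $a_t<1/2$, since then $\rho>1/2$. Otherwise $y_{t-1}\le2z\le4\tilde x_t$, so $|z-y_{t-1}|\le5\rho\tilde x_t$. Since $y_{t-1}$ is itself a state, the variance of the rounding is at most $\gamma z|z-y_{t-1}|$. The claim follows.

Hence $Ee^{\pm\omega\xi}\le1+\omega^2E\xi^2\le1+\rho/2$. Let $Z_t=\sqrt{\tilde x_t}\cosh(\omega e_t)$. Convexity of $\cosh$ and the identity $(1-w)\sqrt{\tilde x_t}=\sqrt{(1-\rho)\tilde x_{t-1}}$ give

$$EZ_t\le(1+\rho/2)\left(\sqrt{1-\rho}\,Z_{t-1}+\sqrt{\tilde x_t}\right)\le Z_{t-1}+3N.$$

Stop at the first $t$ with $|e_t|>\eta$, or at the end of the input. The stopped $Z$ has mean at most $4N^2$. If $|e_t|>\eta$, then $Z_t\ge N^6/4$. So failure has probability at most $16/N^4\le1/N$. □

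### 3.2 Epochs and phases

Now let $q\ge2$, and assume the theorem in smaller dimensions. We may enlarge $N$ so that $N\ge1/\eta$ and $N$ exceeds any required constant. This changes $\lambda$ only polynomially. Write $x\approx_\alpha y$ for $e^{-\alpha}y\le x\le e^\alpha y$.

Let $\mu=N^{-5}$. Replace each entry $p$ of $T_t$ by $(1-2q\mu)p+\mu$, and add $\mu$ to each entry of $h_t$. Since $\|x_t\|_1\le qN^2$, this changes $x_t$ by at most $4q^2N^3\mu\le1/(2N)$. So we may assume that

- the entries of $T_t$ and $h_t$ are at least $\mu$;
- the row sums of $T_t$ are at most $1-\mu$;
- $\|x_t\|_1\le N^3$.

It now suffices to achieve $\hat x_t\approx_{\eta/2}x_t$. Let $\alpha=1/(C\lambda)$ for a large constant $C$. Then $\alpha\ge N^{-3}$.

The machine uses trackers of dimension $q-1$ and 1 as components. Their parameters $(N',\eta')$ are fixed below, with $N'$ a large power of $N$. Components are started $O(N)$ times in all, so with probability at least $1-1/N$ they all satisfy (2). We argue on this event, by induction on $t$. To define the machine off this event, truncate the inputs of components at $N'$, and move to an arbitrary state if an instruction cannot be carried out.

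Time is divided into *epochs*. For an epoch that begins after step $s$, define

$$P_t=T_{s+1}\cdots T_t,\qquad g_t=x_t-x_sP_t,\qquad \kappa_t=\mathbf 1-P_t\mathbf 1.$$

For $t>s$, the entries of $g_t$ and $\kappa_t$ are at least $\mu$. Any two entries of $P_t$ differ by a factor of at most $\mu^{-2}$, because its first and last factors have entries in $[\mu,1]$. Starting from the exact values $I,0,0$, we shall maintain

$$\hat P_t\approx_{\alpha/8}P_t,\qquad \hat g_t\approx_{\alpha/8}g_t,\qquad \hat\kappa_t\approx_{\alpha/4}\kappa_t.\tag{3}$$

At step $t$ the machine first computes the provisional values

$$P'=\hat P_{t-1}T_t,\qquad g'=\hat g_{t-1}T_t+h_t,\qquad \kappa'=\hat\kappa_{t-1}+\hat P_{t-1}(\mathbf 1-T_t\mathbf 1).$$

They have the accuracies in (3). To maintain $\hat\kappa_t$, we let $q$ scalar trackers add up the entries of the increments $\hat P_{t-1}(\mathbf 1-T_t\mathbf 1)$. This gives the third relation in (3), provided $\eta'$ and $1/(N'\mu)$ are small multiples of $\alpha$.

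A *test* is a triple $(i,i',\theta)$, where $i\ne i'$ are row indices and $\theta\in[\mu^3,\mu^{-3}]$ is an integer power of $e^\alpha$. There are $L=O(\lambda^2)$ tests. A test *passes* at step $t$ if there are columns $y_t^-$ and $y_t^+$ with

$$P'(i,y_t^-)\le\theta P'(i',y_t^-),\qquad P'(i,y_t^+)\ge e^\alpha\theta P'(i',y_t^+).$$

In each epoch a pointer goes through the tests in a fixed order. It stays on a test while the test passes. Otherwise it moves on, possibly over several tests in one step. The epoch ends at step $t$ if

- (a) all entries of $P'$ are below $\mu^3$, or else
- (b) the pointer runs out of tests.

The other steps are grouped into at most $L$ *phases*, according to the test on which the pointer rests.

**Lemma 2** *In case (b), the rows of $P_t$, normalized to sum to 1, are pairwise related by $\approx_{5\alpha/2}$.*

**Proof:** When the test $(i,i',\theta)$ fails, the true ratios of row $i$ to row $i'$ are either all above $e^{-\alpha/4}\theta$ or all below $e^{5\alpha/4}\theta$. Multiplication by later matrices preserves either property.

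Let $\rho$ be the least ratio at step $t$. Choose a test with $e^{\alpha/4}\rho\le\theta<e^{5\alpha/4}\rho$. The first property is false for this $\theta$. So all ratios lie in $[\rho,e^{5\alpha/2}\rho]$, and so does the ratio of the row sums. □

### 3.3 Removing one dimension within a phase

Fix a phase with test $(i,i',\theta)$. Let $U_t$ and $V_t$ be rows $i$ and $i'$ of $P_t$. Throughout the phase their entries lie in $[\mu^6,1]$, since (a) does not apply. Moreover $y_t^-\ne y_t^+$, and

$$U_t(y_t^-)\le e^{\alpha/4}\theta V_t(y_t^-),\qquad \theta V_t(y_t^+)\le e^{-3\alpha/4}U_t(y_t^+).\tag{4}$$

A *path* is a sequence of coordinates $(y_\tau,\dots,y_t)$ at consecutive steps of the phase. Its *weight* is the product of the entries $T_r(y_{r-1},y_r)$ for $\tau<r\le t$. A *trip* is a visit to the current $y^-$ followed later by a visit to the current $y^+$. We count the largest number of successive trips in a path. The next lemma is a form of Dubins's upcrossing inequality [8].

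**Lemma 3** *The paths with given starting and ending points that make at least $j$ trips have total weight at most $\mu^{-6}e^{-j\alpha/2}$.*

**Proof:** Fix the start. Let $W_t^j$ be the vector of these total weights, indexed by the endpoint. We show that $W_t^j\le K_jU_t$, where $K_j=\mu^{-6}e^{-j\alpha/2}$. For $j=0$ this holds at the start and is preserved by each $T_t$.

Let $W_t'$ count the paths that have made $j$ trips and then visited $y^-$. At $y_t^-$ we have $W_t'\le W_t^j\le K_je^{\alpha/4}\theta V_t$, by (4). At every other coordinate $W_t'$ equals $W_{t-1}'T_t$, or is zero at the starting step. Induction on $t$ gives $W_t'\le K_je^{\alpha/4}\theta V_t$ at all coordinates.

At $y_t^+$ we therefore have $W_t^{j+1}\le W_t'\le K_{j+1}U_t$, again by (4). At every other coordinate $W_t^{j+1}$ equals $W_{t-1}^{j+1}T_t$, or is zero at the starting step. A second induction on $t$ finishes the proof. □

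At the first step $t_0$ of the phase, let $z_{t_0}$ be either a row of $P'$ or the vector $g'$. For later steps put $z_t=z_{t-1}T_t+h_t'$. Here $h_t'=0$ for a row, and $h_t'=h_t$ for $g'$. Then $z_t$ approximates the corresponding true vector as well as $z_{t_0}$ does. In particular its entries lie in $[\mu^7,N^4]$. Let $\beta=\alpha/(8L)$.

**Lemma 4** *Two trackers of dimension $q-1$, with $1/\eta'=\lambda^{O(1)}$ and $N'=N^{O(1)}$, maintain $\hat z_t\approx_\beta z_t$ throughout the phase.*

**Proof:** Let $D_t^\pm$ be the diagonal matrix that keeps only coordinate $y_t^\pm$. Put $h_{t_0}'=z_{t_0}$. Starting from zero, define

$$A_t=A_{t-1}T_t(I-D_t^-)+\big[h_t'(I-D_t^-)+\hat B_{t-1}T_tD_t^+\big],$$

$$B_t=B_{t-1}T_t(I-D_t^+)+\big[(\hat A_{t-1}T_t+h_t')D_t^-\big].$$

The vector $A_t$ vanishes at $y_t^-$, and $B_t$ vanishes at $y_t^+$. So each line is a tracking problem in dimension $q-1$, with the bracket as its input vector. The vectors $\hat A_t$ and $\hat B_t$ are the outputs of the two trackers, taken to be zero before $t_0$. We set $\hat z_t=\hat A_t+\hat B_t$.

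If the outputs were exact, $A_t+B_t$ would equal $z_t$. That is, it would be a sum over paths, each weighted by an entry of some $h_\tau'$ at its start. The mass on a path moves from $A$ to $B$ at $y^-$, and from $B$ to $A$ at $y^+$.

By (2), the errors in the outputs have two effects. Each move multiplies the contribution of the path by a factor in $[1-\eta',1+\eta']$. There are also extra signed sources, of total absolute size $O(N/N')$.

A path with exactly $j$ trips makes at most $2j+2$ moves. For $j<J$, its total factor differs from 1 by at most $e^{2J\eta'}-1$. If $\eta'\le\alpha/8$, Lemma 3 bounds the contribution of all the other paths, per unit of source, by

$$\sum_{j\ge J}\mu^{-6}e^{-j\alpha/2}e^{(2j+2)\eta'}=O\big(\mu^{-6}\alpha^{-1}e^{-J\alpha/4}\big).$$

The sources have total size $N^{O(1)}$, and $1/\beta=N^{O(1)}$. So a suitable $J=O((\ln N)/\alpha)$ makes the total contribution of those paths at most $\beta\mu^7/10$, with or without the factors.

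Take $\eta'$ to be a small multiple of $\beta/J$. The extra sources are then amplified by at most a constant. Take $N'$ to be a large enough power of $N$. Including the errors of the final outputs, we obtain

$$|\hat z_t-z_t|\le\tfrac{\beta}{4}z_t+\tfrac{\beta}{4}\mu^7\le\tfrac{\beta}{2}z_t.$$

Hence $\hat z_t\approx_\beta z_t$. □

Apply Lemma 4 to the $q$ rows and to $g'$, starting new trackers in each phase. The errors of the phases add up to at most $L\beta=\alpha/8$. This establishes (3).

### 3.4 Joining the epochs

At the beginning of each epoch we have a decomposition $x_s=m\varphi+\psi$, where $m\ge0$, $\psi\ge0$ and $\varphi$ is a probability vector. The machine stores $\hat\varphi\approx_{3\alpha}\varphi$ and $\hat\psi\approx_{3\alpha}\psi$. One further scalar tracker follows $m$. Initially $m=0$, $\psi=0$ and $\varphi$ is uniform.

Suppose the epoch ends at step $t$ in case (b). The new $m$ is $\|x_sP_t\|_1=am+f$, where

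$$a=\varphi P_t\mathbf 1,\qquad 1-a=\varphi\kappa_t,\qquad f=\psi P_t\mathbf 1.$$

The new $\varphi$ is $x_sP_t$ normalized, or the normalized first row of $P_t$ if $x_s=0$. The new $\psi$ is $g_t$. The machine stores the normalized first row of $P'$ and the vector $g'$, rounded to powers of $e^{\alpha/4}$. By Lemma 2 these have the required accuracy.

In case (a), we have $x_sP_t\le2N^3\mu^3\le\alpha g_t$. Put $a=f=0$, leave $\varphi$ unchanged, and let the new $\psi$ be $x_t$. The rounded $g'$ again has the required accuracy.

In case (a) the tracker for $m$ receives the input $(0,0)$. In case (b) it receives

$$\hat a=\frac{\hat\varphi P'\mathbf 1}{\hat\varphi P'\mathbf 1+\hat\varphi\kappa'},\qquad \hat f=\hat\psi P'\mathbf 1,$$

computed with the old $\hat\varphi$ and $\hat\psi$. Then $\hat f\approx_{4\alpha}f$ and $(1-\hat a)/\hat a\approx_{8\alpha}(1-a)/a$. By concavity of $\ln(1+x)$, it follows that

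$$\ln(1/\hat a)\approx_{8\alpha}\ln(1/a).$$

The number $m$ is a sum of at most $N$ terms $f\Pi$, where $f\le N^3$ and $\Pi$ is a product of later $a$'s. Let $\hat\Pi$ be the corresponding product of the $\hat a$'s. If $\Pi\ge N^{-30}$, then $\hat\Pi\approx_{O(\alpha\ln N)}\Pi$. Otherwise both products are at most $N^{-20}$. Therefore

$$|\hat m-m|\le O(\alpha\ln N)\,m+N^{-15}.$$

The machine outputs $\hat x_t=(\hat m\hat\varphi+\hat\psi)\hat P_t+\hat g_t$. At a step that ends an epoch, it uses the values of the new epoch. Since $x_t\ge\mu$, we get $\hat x_t\approx_{O(\alpha\ln N)}x_t$. For large $C$ this gives $\hat x_t\approx_{\eta/2}x_t$.

It remains to count states. The machine stores the pointer, the columns $y^\pm$, a flag for the start of an epoch, the vectors $\hat\varphi$ and $\hat\psi$, and $3(q+1)$ component trackers. Apart from their initial values, the entries of $\hat\varphi$ and $\hat\psi$ are powers of $e^{\alpha/4}$ between $N^{-O(1)}$ and $N^{O(1)}$. So each stored item has $\lambda^{O(1)}$ values. This proves Theorem 2. □

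## 4 Utilizing lonely arcs

Let $c_t^*(o_t)$ be an action that maximizes $v_t$. A *controller* with $M$ states has an initial state $\sigma_0$ and acts by deterministic rules

$$c_t=c_t^*(o_t),\qquad d_t=G_t(\sigma_{t-1},o_t),\qquad \sigma_t=F_t(\sigma_{t-1},o_t).$$

**Proposition 3** *For $0<\varepsilon\le1/2$, every chain network has an $(\varepsilon/2)$-optimal controller with $M\le\big(\varepsilon^{-1}\ln(4n/\varepsilon)\big)^{O(1)}$ states.*

**Proof:** Run a tracker with $\eta=\varepsilon/8$ and $N=\lceil8(q+1)n/\varepsilon\rceil$. Give it $h_1=P(s_1|o_1,d_1)$. For $t>1$, give it $h_t=0$ and $T_t=P(s_t|s_{t-1},o_t,d_t)$.

No hidden node is an ancestor of an observation or a decision. Hence $x_t$ is the conditional distribution of $s_t$ given the observations, the decisions and the tracker's coins. Replace $u_t$ by

$$\hat u_t=\min\Big\{1,\ \sum_s\hat x_t(s)\,u_t(s,o_t,d_t)\Big\}.$$

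By (2), this changes the expected value by at most $n(\eta+(q+1)/N)\le\varepsilon n/4$. The bound holds for every policy, including those that look at the state of the tracker.

The modified problem is a finite-horizon Markov decision process. Its state is the pair consisting of the tracker's state and $o_t$. It has an optimal deterministic Markov policy, in which $c_t=c_t^*(o_t)$. In the original network this policy loses at most $\varepsilon n/2$. Some fixed outcome of the tracker's coins does at least as well as the average. Fixing it gives the controller. □

**Proof of Theorem 1, part 1:** Take this controller. Let $b=\lceil2/\varepsilon\rceil$ and $w=\max(1,\lceil\log M/\log b\rceil)$. Cut the stages into blocks of length $bw$, and cut each block into $w$ groups of length $b$.

In every full block except the first, exactly one side decision in each group departs from $c_t^*(o_t)$. There are $b^w\ge M$ ways to choose the positions of the departures. Use them to encode the controller's state at the beginning of that block. All other decisions follow the controller.

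Each decision reads the observations and side decisions of the previous block, and the observations so far in its own block. From the previous block it recovers the encoded state, or it uses $\sigma_0$ if that block is the first. It can then run the controller up to its own stage. Decisions in the first block start directly from $\sigma_0$.

So every table reads at most $3bw$ binary nodes. The departures cost at most $n/b\le\varepsilon n/2$, and they affect no random node. Since $\log M=O(\log\log n+\log(1/\varepsilon))$, the bound (1) follows. □

All the arcs from side decisions used in this policy are among those removed in Proposition 1.

## 5 Limits of dimension shrinking

In this section the observations are independent fair bits and $v_t=1-c_t$. Tables may read any of their parents.

### 5.1 The cost of reading all observations

The following argument resembles the sensitivity bounds on the energy of circuits (Dinesh *et al* [7]).

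**Lemma 5** *If $q\ge3$ and $1/n\le\varepsilon\le1/8$, then $k(n,\varepsilon)\ge1/(15\varepsilon)$.*

**Proof:** Take an $\varepsilon$-optimal policy of dimension at most $k$ in the unpruned parity network. It wins with probability at least $1-2\varepsilon$, and $\sum_tP(c_t=1)\le\varepsilon n$.

Suppose $d_m$ does not read $o_i$, where $i\le m$. With probability at least $1/2$, the policy wins both on the actual observations and on those with $o_i$ flipped. Then $d_m$ differs between the two runs, while the earlier main decisions are all zero. So some $c_t$ with $t\le m$ differs. The first such $c_t$ reads $o_i$ and equals 1 in one of the runs. Hence

$$\tfrac12\le2\sum_{t:\ c_t\text{ reads }o_i}P(c_t=1).$$

Summing over these $i$ gives $(m-k)/2\le2k\varepsilon n$. Therefore $k\ge m/(1+4\varepsilon n)\ge1/(15\varepsilon)$. □

### 5.2 Networks that check a weighted sum

Fix positive integers $w_1,\dots,w_m$ with sum $W$. A *round* begins with $m$ stages, whose observations we number $o_1,\dots,o_m$. Let $S=\sum_iw_io_i$.

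The hidden node holds two bits $b,b'$. At the $i$th stage each bit is independently replaced by $o_i$ with probability $w_i/(w_1+\dots+w_i)$. Given the observations, the final bits are independent with mean $S/W$. Only their sum needs to be stored.

The policy then makes a *guess* $G\in\{0,\dots,W\}$. The round is passed with probability

$$\tfrac12\big(1-(b-G/W)(b'-G/W)\big).$$

Given the observations and decisions, the probability of passing is thus $\frac12(1-(S-G)^2/W^2)$. It equals $1/2$ if the guess is right, and is at most $\frac12e^{-1/W^2}$ if it is wrong.

We amplify this difference as in the tribes construction [2]. A *trial* is a sequence of $K$ rounds, and there are $2^K$ trials. The run is won if all the rounds of some trial are passed. Besides the three values of $b+b'$, the hidden node needs one value for a failed trial and one absorbing value for a win. Let $u_t=1$ if $t>n/2$ and the run is won, and $u_t=0$ otherwise.

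Choose $K$ as large as possible so that the trials fit into the first $\lfloor n/2\rfloor$ stages. If a round has at most $\log n$ stages and $n$ is large, then $K\ge\frac12\log n$, and the trials occupy at least $n/9$ stages.

**Lemma 6** *Suppose $K\ge16W^2$ and $\varepsilon\le1/20$. Let $X$ be the number of wrong rounds in a uniformly chosen trial. Every $\varepsilon$-optimal policy satisfies $\sum_tP(c_t=1)\le\varepsilon n$ and $P(X<K/4)\ge1/2$.*

**Proof:** An optimal policy is always right and has every $c_t=0$. It wins with probability $1-(1-2^{-K})^{2^K}>0.63$. So an $\varepsilon$-optimal policy satisfies the first inequality and wins with probability above $0.53$. By the union bound over trials, its probability of winning is at most

$$Ee^{-X/W^2}\le P(X<K/4)+e^{-4}.$$

The second inequality follows. □

In the next two proofs, $r=\lfloor\frac18\log\log n\rfloor$ and $n$ is large.

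**Proof of Theorem 1, part 2:** Let $k=k(n,\varepsilon)$. By Lemma 5, it is enough to show $k=\Omega\big(r/(\varepsilon\log(1/\varepsilon))\big)$ when $1/\varepsilon\le2^r$. This is immediate if $k\ge4^r/3$, so assume otherwise.

Let $m$ be the least positive multiple of $r$ with $m\ge2k$. Then $m\le2k+r\le4^r$. Put $w_i=2^{\,i\bmod r}$. Then $W^2\le(\log n)^{3/4}$, so Lemma 6 applies. Each round has $m+1$ stages, and its last main decision is the guess. All other main decisions have a single action.

Take an $\varepsilon$-optimal policy of dimension at most $k$, and fix a round. Let $Z$ consist of all observations, except those among the first $m$ of this round that the guess does not read. Let $Y$ be the vector of side decisions in the round. The guess is a function of $(Z,Y)$.

The guess reads at most $m/2$ observations. So at least $r/2$ distinct weights belong to unread observations. Since the weights are powers of 2, no value of $S$ has probability above $2^{-r/2}$ given $Z$.

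Let $p$ be the probability that the guess is right. Making $S$ and $Y$ independent given $Z$ would reduce this probability to at most $2^{-r/2}$. The data processing inequality therefore gives Fano's bound

$$pr/2-1\le I(S;Y\mid Z)\le\sum_{t\text{ in the round}}H_2\big(P(c_t=1)\big),$$

where $H_2$ is the binary entropy.

By Lemma 6, the average of $p$ over the rounds is at least $3/8$. The average of $P(c_t=1)$ over their stages is at most $9\varepsilon$. By concavity,

$$3r/16-1\le(2k+r+1)\,H_2(9\varepsilon).$$

Choose $\varepsilon_0\le1/20$ with $H_2(9\varepsilon_0)\le1/32$. For $r\ge16$ we obtain $k\ge r/(32H_2(9\varepsilon))$, as required. □

**Proof of Theorem 1, part 3:** Take $m=r$ and $w_i=2^{i-1}$, so that $S$ is uniform on $\{0,\dots,W\}$. Fix a function $f:\{0,\dots,W\}\to\{0,1\}$, to be chosen below.

We replace the guess by binary decisions. At stage $r+1$ of a round, the main decision announces a bit $a$, which the hidden node stores. There follow $W+1$ stages numbered $0,\dots,W$. The guess $G$ is the number of the first of them whose main decision is 1. If there is none, or if $a\ne f(G)$, the round fails outright. Otherwise it is scored as before. All other main decisions are binary and have no effect.

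The hidden node needs nine values: six for $(b+b',a)$, and three for a passed round, a failed trial and a win. Call a round right if $G=S$ and $a=f(S)$. Lemma 6 holds with the same proof.

Consider a policy of dimension at most $r/2$. Fix everything before a round, and also the observation at its stage $r+1$. The bit $a$ is then a function of $S$. It is computed by $2r+2$ tables, each reading at most $r/2$ of $3r+3$ binary nodes. The number of such functions is at most

$$\big(2^{3r+3}\,2^{2^{r/2}}\big)^{2r+2}=2^{o(2^r)}.$$

By Hoeffding's inequality, a random $f$ agrees with a given function on more than two thirds of its arguments with probability at most $\exp(-2^r/18)$. So some $f$ agrees with each of these functions on at most two thirds.

With this $f$, every round is wrong with conditional probability at least $1/3$. The Azuma–Hoeffding inequality gives $P(X<K/4)\le e^{-K/72}<1/2$. By Lemma 6, the policy is not $\varepsilon$-optimal. □

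## 6 Conclusions

This paper has measured the price of pruning lonely arcs in chain networks. For a small fixed loss per stage and a fixed number $q\ge5$ of hidden values, the worst-case table size is polylogarithmic before pruning and exponential after it. Pruning remains a valid way to compute the optimal expected value. When the aim is a small policy, the arcs that leave side decisions should be kept available.

The closest relatives of Theorem 2 are Morris's counter [15, 1] and the work of Brody and Verbin [5] and Steinberger [17] on the coin problem. The latter shows that a branching program of bounded width can amplify a small bias by only a polylogarithmic factor. Induction on the number of states, and amplification by tribes, appear there as well. Those results concern sensitivity to a perturbation of independent inputs. Theorem 2 constructs a small-memory estimate that remains accurate when the inputs react to it.

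Two questions remain. First, the exponent $C_q$ produced by the induction grows very quickly, and we have not determined the true dependence on $q$. Second, smoothness is essential to our method. Once observations carry evidence about hidden nodes, a controller may have to estimate the bias of a coin, which can require polynomially many states (Braverman *et al* [3, 4]). Decision tables are not confined to reading the recent past, so this does not settle their size in non-smooth networks.
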